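\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Adv}{\operatorname{Adv}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HD}{\mathcal{H}_D}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{Off the Stiefel Manifold, Renormalized Hidden Quantum Markov Models Can Outperform Exact Models of Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stacked Kraus operators $\Gamma$ of a hidden quantum Markov model (HQMM) must satisfy $\Gamma^\dagger\Gamma=I$. The recent NS-RIS algorithm enforces this constraint only approximately. Renormalizing each one-step prediction turns such a $\Gamma$ into a valid probability model, and we determine how far this model can outperform exact HQMMs. Suppose it has dimension $n$ and $s$ symbols, and that $\Gamma^\dagger\Gamma$ has condition number at most $\kappa$. Let $\Delta(n,s,\kappa)$ be the limit, as $D\to\infty$, of its largest possible per-symbol log-likelihood advantage over all exact HQMMs of dimension $D$. The data come from a classical hidden Markov model (HMM), which may depend on $D$. We prove that $\Delta=\Theta(\log\min\{n,s,\kappa\})$ with absolute constants for $n\ge2$ and $s\ge4$, and that $\Delta\to\log\min\{s,\kappa\}$ as $n\to\infty$ for every $s\ge2$. Thus a single qubit, arbitrarily close to feasibility, can keep an advantage that no increase in dimension removes. For renormalized classical HMMs the corresponding quantity is zero. In large enough dimension and with a suitable initial state, the value $\log\min\{s,\kappa\}$ is also approached on the model's own output, against all finite dimensions at once. These are existence results in exact arithmetic. We also bound the score attainable on the six-outcome Pauli source; if this is the Stern--Gerlach benchmark used for NS-RIS, the reported score lies above the limit for normalized predictors.
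\end{abstract}

\tableofcontents

\section{Introduction}

Hidden Markov models (HMMs) describe a sequence through a latent variable with finitely many values. Hidden quantum Markov models (HQMMs) replace that variable by a finite-dimensional quantum system \citep{monras}. They are learned by optimizing the stacked Kraus matrix $\Gamma$ over the Stiefel manifold $\Gamma^\dagger\Gamma=I$ \citep{srinivasan18,adhikary}. \citet{ning} proposes NS-RIS, which returns to the manifold by a fixed number of Newton--Schulz iterations, and reports large gains over both HMMs and earlier HQMM learners, including on classical data.

Existing theory gives exact quantum models an advantage in size. They can be more accurate than classical models of limited memory \citep{yang,gao}, but a larger classical model eventually catches up. \citet{sharan} show that a process with bounded mutual information between past and future is predicted well from a finite window. \citet{cifuentes} show that finite-dimensional quantum automata do not improve on deterministic automata in asymptotic prediction error. Merely dropping the Stiefel constraint does not help under global normalization: in the limit of long sequences, nondegenerate unconstrained Kraus operators again define an HQMM \citep[Theorem~5.1]{srinivasan20}. Some linear processes have no exact HQMM realization \citep{fanizza}, but this does not by itself give a gap in log-likelihood rate.

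NS-RIS leads to a case that these results do not cover. Its descent analysis assumes that each retracted matrix is feasible, whereas its retraction is inexact at every depth. The direct way to obtain probabilities from an infeasible $\Gamma$ is to renormalize the prediction at each step. One would expect the result to be reproducible by an exact model, perhaps a larger one.

This paper shows that it need not be, and determines the size of the failure. Write $\kappa$ for the condition number of $\Gamma^\dagger\Gamma$, $n$ for the dimension and $s$ for the alphabet size. Our main findings are the following.
\begin{itemize}
\item For $n\ge2$ and $s\ge4$, the largest advantage that survives against exact HQMMs of arbitrarily large dimension is $\Theta(\log\min\{n,s,\kappa\})$ nats per symbol. As $n\to\infty$ it tends to exactly $\log\min\{s,\kappa\}$, for every $s\ge2$ (Theorem~\ref{thm:main}). Each lower bound uses one fixed model and classical HMM sources that grow with the competitor's dimension.
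\item Renormalized nonnegative models have no such advantage, for any $\kappa$ (Theorem~\ref{thm:classical}).
\item For every $\kappa>1$, some finite-dimensional renormalized model generates a process whose divergence rate from every finite-dimensional HQMM is as close as desired to $\log\min\{s,\kappa\}$, the largest possible value (Theorem~\ref{thm:self}).
\item On the six-outcome Pauli source, with the test-set size of \citet{ning}, a normalized predictor reaches the score reported there with probability below $10^{-50}$ (Proposition~\ref{prop:benchmark}).
\end{itemize}

Several ingredients have precedents. Stacks and queues have long been encoded in the real-valued states of dynamical systems \citep{siegelmann,moore}. A stack is known to improve on finite-state gambling \citep{doty}, and postselection is known to add computational power \citep{aaronson}. We also use the normalized maximum likelihood of \citet{shtarkov}, the ping-pong argument \citep{tits}, and the equidistribution of powers of $2$ modulo $3^L$ that underlies Stoneham's normal numbers \citep{bailey}. What is new, to our knowledge, is that an arbitrarily small violation of trace preservation makes unbounded memory usable at a positive rate, together with the sharp value of that rate.

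Section~\ref{sec:background} defines the models, and Section~\ref{sec:results} states the theorems. Section~\ref{sec:benchmark} returns to NS-RIS, and Section~\ref{sec:conclusion} concludes. All proofs are in Appendix~\ref{sec:proofs}.

\section{From Exact to Renormalized HQMMs}
\label{sec:background}

Subsection~\ref{sec:exact} fixes notation for exact models, and Subsection~\ref{sec:renormalized} removes the constraint. Logarithms are natural unless a base is shown, $[s]=\{1,\dots,s\}$, and $\|\cdot\|$ is the Euclidean or operator norm.

\subsection{Exact Models}
\label{sec:exact}

Let $K_{y,q}\in\C^{n\times n}$, for $y\in[s]$ and $q\in[w]$, be the blocks of $\Gamma\in\C^{swn\times n}$. Put
\[
\Phi_y(\rho)=\sum_q K_{y,q}\rho K_{y,q}^\dagger,\qquad
\Phi_{u_1\cdots u_\ell}=\Phi_{u_\ell}\circ\cdots\circ\Phi_{u_1},\qquad
S=\Gamma^\dagger\Gamma .
\]
Then $\sum_y\tr\Phi_y(\rho)=\tr(S\rho)$. An \emph{exact} HQMM has $S=I$ and gives the word $u$ probability $\tr\Phi_u(\rho_0)$, where $\rho_0$ is a density matrix. Let $\HD$ be the set of laws of exact HQMMs of dimension at most $D$, with any Kraus rank $w$ and any initial state.

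We call $(\Gamma,\rho_0)$ \emph{classical} if $\rho_0$ is diagonal and the Kraus operators are $\sqrt{(T_y)_{ij}}\,|i\rangle\langle j|$ for nonnegative matrices $T_y$. This representation shows that $\HD$ contains every $D$-state HMM.

\subsection{Renormalized Models}
\label{sec:renormalized}

\begin{definition}
Suppose $S$ is positive definite, and let $\kappa(\Gamma)=\lambda_{\max}(S)/\lambda_{\min}(S)$. In state $\rho$, the renormalized model emits $y$ with probability $\tr\Phi_y(\rho)/\tr(S\rho)$ and moves to $\Phi_y(\rho)/\tr\Phi_y(\rho)$. Its law is $Q=Q_{\rho_0}$, where
\begin{equation}
\label{eq:Q}
Q_\rho(u_1\cdots u_\ell)=\prod_{t=1}^{\ell}
\frac{\tr\Phi_{u_1\cdots u_t}(\rho)}{\tr\bigl(S\,\Phi_{u_1\cdots u_{t-1}}(\rho)\bigr)},
\end{equation}
and $Q_\rho(u)=0$ if $\Phi_u(\rho)=0$.
\end{definition}

The state update is the usual HQMM filter. Formula~\eqref{eq:Q} is unchanged by rescaling $\Gamma$ or $\rho$, so $\kappa(\Gamma)=1$ gives precisely the exact models. If $\kappa(\Gamma)\le\kappa$, we may rescale so that $I\preceq S\preceq\kappa I$. Then $\Gamma$ lies within operator-norm distance $\sqrt\kappa-1$ of the Stiefel manifold.

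\section{The Advantage of Infeasibility}
\label{sec:results}

Subsection~\ref{sec:metric} defines the comparison, and Subsection~\ref{sec:guarantees} states the bounds.

\subsection{Setup and Evaluation Metric}
\label{sec:metric}

For a source $P$ producing $Y_1,Y_2,\dots$, define
\[
\Adv_D(Q;P)=\liminf_{T\to\infty}\frac1T\Bigl(\E_P\log Q(Y_{1:T})-\sup_{R\in\HD}\E_P\log R(Y_{1:T})\Bigr).
\]
The competitor $R$ may depend on both $P$ and $T$. Dividing by $\log s$ gives the units of description accuracy, the metric of \citet{ning}.

\begin{definition}
Let
\[
\Delta(n,s,\kappa)=\lim_{D\to\infty}\ \sup_Q\ \sup_P\ \Adv_D(Q;P),
\]
where $Q$ ranges over renormalized models with dimension $n$, alphabet $[s]$ and $\kappa(\Gamma)\le\kappa$, and $P$ ranges over finite-state HMMs. Define $\Delta_{\mathrm{cl}}$ in the same way with $Q$ restricted to classical models.
\end{definition}

The limit exists by monotonicity. Taking $P$ and $Q$ uniform shows that both quantities are nonnegative. A positive value requires the source to grow with $D$, since a fixed HMM eventually belongs to $\HD$.

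\subsection{Mathematical Guarantees}
\label{sec:guarantees}

Theorem~\ref{thm:main} is the main result.

\begin{theorem}
\label{thm:main}
Let $n,s\ge2$, $\kappa\ge1$ and $m=\min\{n,s,\kappa\}$.
\begin{enumerate}
\item[(a)] $\Delta(n,s,\kappa)\le\min\{\log n,\ \log s,\ (1-n^{-2})\log\kappa\}$.
\item[(b)] $\Delta(n,s,\kappa)\ge\log m-9$.
\item[(c)] If $s\ge4$, then $\Delta(n,s,\kappa)\ge\frac1{51}\log\min\{\kappa,17\}$.
\item[(d)] $\lim_{n\to\infty}\Delta(n,s,\kappa)=\log\min\{s,\kappa\}$.
\end{enumerate}
In particular, for $s\ge4$,
\begin{equation}
\label{eq:theta}
\tfrac1{200}\log m\le\Delta(n,s,\kappa)\le\log m .
\end{equation}
The upper bound holds for arbitrary sources, with an HMM as competitor. The models used in (b)--(d) do not depend on $D$, and those in (b) and (c) have $w=1$.
\end{theorem}

Theorem~\ref{thm:classical} shows that renormalization alone does not produce the effect.

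\begin{theorem}
\label{thm:classical}
$\Delta_{\mathrm{cl}}(n,s,\kappa)=0$ for all $n$, $s$ and $\kappa$.
\end{theorem}

Theorem~\ref{thm:self} gives one source that works for all dimensions. When $P=Q$, the advantage is the Kullback--Leibler divergence rate from $Q$ to $\HD$.

\begin{theorem}
\label{thm:self}
For all $s\ge2$, $\kappa>1$ and $\delta>0$, there is a finite-dimensional renormalized model $Q$ on $[s]$ with $\kappa(\Gamma)\le\kappa$ such that, for every $D$,
\[
\log\min\{s,\kappa\}-\delta\le\Adv_D(Q;Q).
\]
For every renormalized model on $[s]$ with $\kappa(\Gamma)\le\kappa$, we have $\lim_{D\to\infty}\Adv_D(Q;Q)\le\log\min\{s,\kappa\}$.
\end{theorem}

\begin{remark}[Interpretation]
An exact HQMM can store arbitrarily many digits in its amplitudes. However, its likelihood is linear in $\rho$ and $\rho\preceq I$, so these digits are worth at most $\log n$ nats over the whole future. The denominators in \eqref{eq:Q} break linearity and allow the digits to be used at a positive rate. Consequently, no procedure that converts infeasible Kraus operators into an exact model can guarantee a loss below $\Delta(n,s,\kappa)$ nats per symbol on all data, however large a finite dimension it uses.
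\end{remark}

\begin{remark}[Scope]
The constructions use exact arithmetic and specified pure initial states. In Theorem~\ref{thm:main} the initial state is simple, and the model takes what it stores from the data. In Theorem~\ref{thm:self} the initial state encodes an infinite random word. The dimensions needed in Theorem~\ref{thm:main}(d) and Theorem~\ref{thm:self} depend on $s$, $\kappa$ and the desired accuracy. We do not claim that NS-RIS finds these models.
\end{remark}

\section{Benchmark Analysis}
\label{sec:benchmark}

Subsection~\ref{sec:ns} examines the retraction in NS-RIS, and Subsection~\ref{sec:pauli} examines one of its reported scores.

\subsection{Newton--Schulz Retraction}
\label{sec:ns}

After dividing by the Frobenius norm, Algorithm~2 of \citet{ning} repeatedly applies
\[
p(x)=3.4445x-4.7750x^3+2.0315x^5
\]
to the singular values. This is the polynomial of \citet{jordan}, who chose it knowing that its iterates do not converge to $1$. Indeed $p(0.69)>1.12$ and $p(1.05)<0.69$, so every iterate of $p$ maps $[0.69,1.12]$ onto a superset of itself. Hence, even for singular values that have reached this interval, no number of further iterations guarantees $\kappa(\Gamma)<2.63$.

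The scale of the output is also affected. For a feasible input with $n=2$, five iterations return approximately $1.108\,\Gamma$, ignoring the stabilizing constant in the normalization. If $\tr\Phi_u(\rho_0)$ is then used as a likelihood, a positive description accuracy on six symbols rises by about $0.11$ with no change in the predictions. The depth five is only an illustration, as \citet{ning} does not state the depth used. Renormalization removes this effect of scale. Theorem~\ref{thm:main} measures the effect of unequal singular values, which it does not remove.

\subsection{Synthetic HQMM Test Performance}
\label{sec:pauli}

The \emph{Pauli source} is the $(n,s,w)=(2,6,1)$ model with Kraus operators $|\phi\rangle\langle\phi|/\sqrt3$, where $\phi$ runs over the six eigenvectors of the Pauli matrices. For $\ell$ scored symbols, let
\[
X=1+\frac1\ell\sum_t\log_6Q(Y_t\mid Y_{<t}).
\]
The description accuracy equals $X$ when $X>0$ and $\tanh(X/8)$ otherwise.

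\begin{proposition}
\label{prop:benchmark}
Take ten independent sequences from the Pauli source and score $2000$ symbols of each after a nonempty burn-in. Let $Q$ be any normalized predictor chosen independently of these sequences. Then $\E X\le\frac13\log_62<0.129$, and the mean description accuracy is at least $0.153$ with probability less than $10^{-50}$. The same bounds hold for averages over repeated runs.
\end{proposition}

With this test-set size, \citet{ning} reports $0.1536$ for NS-RIS and $0.1292$ for the exactly feasible baseline COSM on the Stern--Gerlach benchmark of \citet{srinivasan18}. The generator is not printed in \citet{ning}; we take it to be the Pauli source. Under that identification, the baseline is at the entropy limit up to sampling error, and the reported $18.9\%$ improvement cannot be attributed to better prediction. Scoring the true operators multiplied by $1.023$ would account for all of it. We have not examined the implementation.

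\section{Conclusion}
\label{sec:conclusion}

Exact trace preservation is what limits an HQMM to bounded usable memory. Under stepwise renormalization, a condition number $\kappa$ is worth up to $\log\min\{s,\kappa\}$ nats per symbol against exact models of any size, and this value is sharp as the dimension grows. For bounded $\kappa$ and at least four symbols, a qubit already attains a constant fraction of it, while classical models attain none. Experiments with approximate retractions should therefore report normalized scores together with the spectrum of $\Gamma^\dagger\Gamma$. The exact value of $\Delta(n,s,\kappa)$ at fixed $n$ remains open.

\appendix
\section{Proofs}
\label{sec:proofs}

Subsection~\ref{app:upper} proves the upper bounds. Subsections~\ref{app:queue}--\ref{app:self} give the three constructions, and Subsection~\ref{app:benchmark} treats the benchmark.

\subsection{Proof of Theorem~\ref{thm:main}(a) and Theorem~\ref{thm:classical}}
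\label{app:upper}

Rescale so that $I\preceq S\preceq\kappa I$. Let $\mathcal S$ be the set of density matrices, or of diagonal density matrices in the classical case. The filter preserves $\mathcal S$. Define
\[
Z_\ell=\sum_{u\in[s]^\ell}\ \sup_{\rho\in\mathcal S}Q_\rho(u).
\]
Lemma~\ref{lem:block} converts a bound on $Z_\ell$ into a classical competitor.

\begin{lemma}
\label{lem:block}
There is an HMM $R$ with at most $2s^\ell$ states such that $Q(y)\le Z_\ell^{\lceil T/\ell\rceil}R(y)$ for all $T$ and all $y\in[s]^T$. Hence $\Adv_D(Q;P)\le\ell^{-1}\log Z_\ell$ for every source $P$ and every $D\ge2s^\ell$.
\end{lemma}

\begin{proof}
Let $R$ emit independent blocks of length $\ell$ with law $\sup_\rho Q_\rho(u)/Z_\ell$. Its state is the nonempty prefix of the current block. If $\ell$ divides $T$, the inequality follows from the chain rule. Otherwise, sum it over the completions of the last block.
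\end{proof}

Lemma~\ref{lem:growth} bounds the growth of $Z_T$ uniformly over $\Gamma$.

\begin{lemma}
\label{lem:growth}
Let $h=n^2-1$ in general and $h=0$ in the classical case. Fix $\alpha\in(\frac h{h+1},1)$ and $\eta\in(0,1)$, and put $\gamma=\alpha\log\kappa+(2\kappa+1)\eta$. Then $Z_T\le Ce^{\gamma T}$ for all $T$, where $C$ depends only on $n,\kappa,\alpha,\eta$.
\end{lemma}

\begin{proof}
For $0<\zeta<1/n$ there is a finite set $\mathcal N$ of nonzero positive semidefinite matrices such that each $\rho\in\mathcal S$ has some $\hat\rho\in\mathcal N$ with
\begin{equation}
\label{eq:net}
\rho\preceq\hat\rho\preceq(1+\eta)\rho+\eta\zeta I,
\end{equation}
and $|\mathcal N|\le\zeta^{-h-o(1)}$ as $\zeta\to0$. In general, take an $(\eta\zeta/2)$-net of $\mathcal S$ in operator norm and add $(\eta\zeta/2)I$ to each element; the set $\mathcal S$ has real dimension $n^2-1$. In the classical case, round each diagonal entry up to the grid $\{\eta\zeta(1+\eta)^i:i\ge0\}$, which gives $O(\log^n(1/\zeta))$ matrices.

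Call a word $v$ \emph{stable} for $\rho$ if $\tr\Phi_v(\rho)\ge\zeta\tr\Phi_v(I)$. The empty word is stable. For stable $v$, \eqref{eq:net} gives
\[
\tr\bigl(S\,\Phi_v(\hat\rho-\rho)\bigr)\le\kappa\tr\Phi_v(\eta\rho+\eta\zeta I)\le2\kappa\eta\tr\Phi_v(\rho)\le2\kappa\eta\tr\bigl(S\,\Phi_v(\rho)\bigr).
\]
Replacing $\rho$ by $\hat\rho$ does not decrease any numerator in \eqref{eq:Q}. Therefore, if all proper prefixes of $u$ are stable,
\[
Q_\rho(u)\le g(u):=e^{2\kappa\eta|u|}\sum_{\hat\rho\in\mathcal N}Q_{\hat\rho}(u).
\]
If $u$ itself is not stable, then $S\succeq I$ gives
\[
Q_\rho(u)\le\tr\Phi_u(\rho)\le f(u):=\zeta\tr\Phi_u(I).
\]
Neither $f$ nor $g$ depends on $\rho$. Their sums over words of length $j$ are at most $\zeta n\kappa^j$ and $|\mathcal N|e^{2\kappa\eta j}$, respectively. Hence
\[
a_j:=\sum_{|u|=j}\min\{f(u),g(u)\}\le(\zeta n\kappa^j)^\alpha\bigl(|\mathcal N|e^{2\kappa\eta j}\bigr)^{1-\alpha}
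\le n\zeta^\alpha|\mathcal N|^{1-\alpha}e^{(\gamma-\eta)j}.
\]
Since $\alpha>(1-\alpha)h$, we can fix $\zeta$ so small that $\sum_{j\ge1}a_je^{-\gamma j}\le\frac12$.

Now let $|y|=T$ and $Q_\rho(y)>0$. Cut off the shortest unstable prefix of $y$, update the state, and repeat. This gives $y=u_1\cdots u_bu'$, where every prefix of the remainder $u'$ is stable for the state at its start. By the chain rule,
\[
Q_\rho(y)\le g(u')\prod_{i=1}^b\min\{f(u_i),g(u_i)\}.
\]
Sum the right side over all words and all factorizations. The lengths of $u_1,\dots,u_b$ determine that of $u'$, so
\[
e^{-\gamma T}Z_T\le|\mathcal N|\sum_{b\ge0}\Bigl(\sum_{j\ge1}a_je^{-\gamma j}\Bigr)^b\le2|\mathcal N|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and Theorem~\ref{thm:classical}]
Combine the two lemmas. Let $\ell\to\infty$, then $\eta\to0$ and $\alpha\to h/(h+1)$. This gives $\Delta\le(1-n^{-2})\log\kappa$ and $\Delta_{\mathrm{cl}}\le0$.

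Next, $Z_1\le s$ trivially. With $E_y=\sum_qK_{y,q}^\dagger K_{y,q}$ we have $E_y\preceq\tr(S^{-1}E_y)\,S$, so $Z_1\le\sum_y\tr(S^{-1}E_y)=n$. Lemma~\ref{lem:block} with $\ell=1$ gives the other two bounds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b) and (d)}
\label{app:queue}

Lemma~\ref{lem:memory} is the only property of exact models used in the lower bounds. Here $H$ denotes Shannon entropy.

\begin{lemma}
\label{lem:memory}
\begin{enumerate}
\item[(i)] If $U_1,\dots,U_b$ are the restrictions of a random word $Y$ to fixed disjoint intervals, then $\E\log R(Y)\le\sum_i(\log D-H(U_i))$ for all $R\in\HD$.
\item[(ii)] For fixed $D$ and $s$, $\sum_{y\in[s]^T}\sup_{R\in\HD}R(y)\le e^{o(T)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\nu$ be the law of the same model started from the maximally mixed state. Every density matrix is at most $I$, so a segment $u$ has conditional probability at most $D\nu(u)$ given any past. Thus $R(Y)\le\prod_iD\nu(U_i)$, and Gibbs' inequality gives (i).

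For (ii), use $b=\lfloor T/\ell\rfloor$ blocks of length $\ell$. There are at most $(b+1)^{s^\ell}$ empirical distributions of the blocks. The sequences of blocks with a given empirical distribution share the same maximizing $\nu$, so they contribute at most $1$ to $\sum\sup_\nu\prod_i\nu(u_i)$. The sum in (ii) is therefore at most $s^\ell D^{T/\ell}(T+1)^{s^\ell}$, and $\ell$ is arbitrary.
\end{proof}

A construction for given $n$ and $s$ also works for larger values. Extra symbols receive zero Kraus operators. On extra dimensions, extend $K_{1,1}$ by $\sqrt{\lambda_{\min}(S)}\,I$ and the other operators by zero. Neither operation changes $Q$ or $\kappa(\Gamma)$.

\paragraph{A linear queue.}
Write $v=(a,z,x)\in\C\oplus\C\oplus\C^M$, and let $e_1,\dots,e_M$ be the standard basis of $\C^M$. For $d\in[M]$ define the \emph{write} and \emph{cycle} maps
\[
W_dv=(a,\ z/2,\ x+ze_d),\qquad C_dv=\bigl(a,\ z,\ 2(x+(z-a)e_d)\bigr).
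\]
Each is a shear followed by a diagonal matrix with entries in $[\frac12,2]$. The shear and its inverse have norm at most $1+\sqrt2$. Hence these $2M$ maps and their inverses have norm at most $5$.

Starting from $v_0=(1,1,0)$ and applying $W_{d_1},\dots,W_{d_L}$ in this order gives
\[
v(d_1\cdots d_L)=\Bigl(1,\ 2^{-L},\ \sum_{j=1}^L2^{1-j}e_{d_j}\Bigr),
\qquad\text{and}\qquad
C_{d_1}v(d_1\cdots d_L)=v(d_2\cdots d_Ld_1).
\]
These vectors satisfy
\begin{equation}
\label{eq:queue}
x_{d_1}\ge1,\qquad\|x\|\le2-2z\le2,\qquad\|v\|^2\le5 .
\end{equation}

Use the $2M$ maps also as symbols. The source $P_L$ draws $d_1\cdots d_L$ uniformly, emits $W_{d_1}\cdots W_{d_L}$, and then repeats $C_{d_1}\cdots C_{d_L}$ forever. It is a finite-state HMM, and each repetition has entropy $L\log M$.

Suppose that a model gives each emitted write symbol positive conditional probability, and each emitted cycle symbol conditional probability at least $c$. Applying Lemma~\ref{lem:memory}(i) to the repetitions gives
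\begin{equation}
\label{eq:gain}
\Adv_D(Q;P_L)\ge\log(cM)-\frac{\log D}L .
\end{equation}
If the symbols are encoded by distinct words of a common length $\Lambda$, the same argument gives this bound divided by $\Lambda$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We may assume $m>e^9$. Put $M=\lfloor m/52\rfloor$, so that $M\ge155$ and $m\le53M$. Write a vector of $\C^{M+3}$ as $\psi=(b,v/\sqrt{2M})$. Add one further symbol $*$, and define
\[
K_{W_d}\psi=\Bigl(0,\frac{W_dv}{\sqrt{2M}}\Bigr),\qquad
K_{C_d}\psi=\Bigl(x_d,\frac{C_dv}{\sqrt{2M}}\Bigr),\qquad
K_*\psi=(b,0).
\]
Start in the pure state with $b=0$ and $v=v_0$. We have
\[
\psi^\dagger S\psi=|b|^2+\|x\|^2+\frac1{2M}\sum_d\bigl(\|W_dv\|^2+\|C_dv\|^2\bigr).
\]
This lies between $|b|^2+\|v\|^2/25$ and $|b|^2+26\|v\|^2$. Hence $I\preceq S\preceq52M\,I$. The dimension $M+3$, the alphabet size $2M+1$ and the condition number are all at most $m$.

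Along $P_L$ we always have $|b|\le2$, and each write symbol has positive probability. By \eqref{eq:queue}, each emitted cycle symbol has probability at least $1/(4+4+25\cdot5)=1/133$. Letting $L\to\infty$ in \eqref{eq:gain} gives $\Delta\ge\log(M/133)\ge\log m-9$, because $53\cdot133<e^9$.
\end{proof}

To remove the additive loss, Lemma~\ref{lem:spread} spreads one large step over many symbols. It allows an arbitrary measurement to be followed by an unrelated invertible update.

\begin{lemma}
\label{lem:spread}
Fix $1<\kappa\le s$, $B\ge1$ and $\delta\in(0,1)$, and let $k\ge2$. On a finite-dimensional Hilbert space $\mathcal V$, let $A_\sigma$ and $E_\sigma$, for $\sigma\in[s]^k$, satisfy
\[
\|A_\sigma\|,\ \|A_\sigma^{-1}\|\le B,\qquad E_\sigma\succeq0,\qquad\sum_\sigma E_\sigma=I.
\]
For every nonzero $v_0\in\mathcal V$ there is a renormalized model on $[s]$ with $\kappa(\Gamma)\le\kappa$ and the following properties.
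\begin{enumerate}
\item[(i)] Its output is a sequence of frames $\sigma1^r$ of common length
\[
\Lambda=k+r=\frac{k\log s}{\log\kappa}+O(\log k),
\]
where the implied constant depends only on $s,\kappa,B,\delta$.
\item[(ii)] After frames $\sigma_1,\dots,\sigma_i$, put $v=A_{\sigma_i}\cdots A_{\sigma_1}v_0$. The conditional probability of the frame $\sigma$ is positive and at least $v^\dagger E_\sigma v/\|v\|^2-\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\theta_j=\frac\delta{ks}(\kappa/s)^j$. For a word $u$ of length $j\le k$, let $E_u$ be the sum of the $E_\sigma$ over all $\sigma$ beginning with $u$, and let $H_u=E_u+\theta_jI$. For $j<k$,
\begin{equation}
\label{eq:H}
H_u\preceq\sum_yH_{uy}=E_u+\kappa\theta_jI\preceq\kappa H_u .
\end{equation}
Let $G_\sigma=H_\varnothing^{1/2}A_\sigma H_\sigma^{-1/2}$. Since $H_\varnothing$ is scalar, $G_\sigma^\dagger G_\sigma$ has condition number at most $2B^4/\theta_k$. Set
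\[
r=\lceil\log(2B^4/\theta_k)/\log\kappa\rceil,
\]
which gives the length in (i). By polar decomposition, $G_\sigma$ is a positive multiple of $U_\sigma V_\sigma^r$, with $U_\sigma$ unitary, $V_\sigma\succ0$ and $I\preceq V_\sigma^2\preceq\kappa I$.

The latent space is an orthogonal sum of copies of $\mathcal V$, one for each proper prefix of a frame. Each of the following transitions has its own Kraus operator, which vanishes on all other copies:
\begin{itemize}
\item for $|u|<k$, the symbol $y$ maps copy $u$ to copy $uy$ by $H_{uy}^{1/2}H_u^{-1/2}$;
\item for $0\le i<r-1$, the symbol $1$ maps copy $\sigma1^i$ to copy $\sigma1^{i+1}$ by $V_\sigma$;
\item the symbol $1$ maps copy $\sigma1^{r-1}$ to copy $\varnothing$ by $U_\sigma V_\sigma$.
\end{itemize}
Then $S$ is block diagonal. By \eqref{eq:H} and the choice of $V_\sigma$, we have $I\preceq S\preceq\kappa I$.

Start from $v_0$ in copy $\varnothing$. If a frame starts from $v$, then after a prefix $u$ with $|u|\le k$ the state vector is proportional to $H_u^{1/2}v$. After the whole frame it is proportional to $A_\sigma v$.

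Normalize $\|v\|=1$, and let $p_j=v^\dagger E_uv$ for the prefix $u$ of $\sigma$ of length $j$. Thus $1=p_0\ge\dots\ge p_k$. The frame has probability
\[
\prod_{j=0}^{k-1}\frac{p_{j+1}+\theta_{j+1}}{p_j+\kappa\theta_j}>0 .
\]
If $p_k>0$, then $\kappa\theta_j\le\delta/k$ shows that this is at least $p_k(1+\delta/(kp_k))^{-k}\ge p_k-\delta$. If $p_k=0$, the bound is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
By (a) and monotonicity, it suffices to prove the lower bound for $1<\kappa\le s$. Put $M=\lfloor s^k/2\rfloor$ and label the $2M$ queue maps by distinct words $\sigma\in[s]^k$. Let $A_\sigma$ be the corresponding map. Let $E_\sigma$ be the form $|x_d|^2$ for $C_d$, and $(|a|^2+|z|^2)/M$ for $W_d$. If one word is unused, give it $A_\sigma=I$ and $E_\sigma=0$.

Apply Lemma~\ref{lem:spread} with $B=5$ and $\delta=1/10$. By \eqref{eq:queue}, each cycle frame emitted by $P_L$ has probability at least $1/5-1/10$. Letting $L\to\infty$ in \eqref{eq:gain} shows that, for all sufficiently large $n$,
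\[
\Delta(n,s,\kappa)\ge\frac{\log(M/10)}\Lambda=\frac{k\log s-O(1)}{k\log s/\log\kappa+O(\log k)} .
\]
The right side tends to $\log\kappa$ as $k\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(c)}
\label{app:qubit}

In this construction a qubit computes $3^{-L}$ and then follows its orbit under the tent map. We may assume $1<\kappa\le17$. Put $\varepsilon=(\kappa-1)/(18-\kappa)$, so that $(1+18\varepsilon)/(1+\varepsilon)=\kappa$.

\paragraph{The model.}
For $v=(a,x)\in\C^2$ and the four symbols $0,+,-,\downarrow$, define
\[
A_0v=v,\qquad A_\pm v=(a,\ a\mp2x),\qquad A_\downarrow v=(a,\ x/3),\qquad Gv=(x-3a,\ 3a).
\]
Let $K_y=\sqrt{c_y}\,GA_yG^{-1}$, with $c_0=1$, $c_\pm=\varepsilon$ and $c_\downarrow=\tau>0$. Start from the pure state along $G(1,1)$. For $\psi=Gv$,
\[
\psi^\dagger S\psi=\|Gv\|^2+\varepsilon\bigl(26|a|^2+8|x|^2\bigr)+\tau\|GA_\downarrow v\|^2 .
\]
Both of the matrices
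\[
\operatorname{diag}(26,8)-G^\dagger G=\begin{pmatrix}8&3\\3&7\end{pmatrix},\qquad
18\,G^\dagger G-\operatorname{diag}(26,8)=\begin{pmatrix}298&-54\\-54&10\end{pmatrix}
\]
are positive definite. We can therefore fix $0<\tau<\varepsilon/100$ with $(1+\varepsilon)I\preceq S\preceq(1+18\varepsilon)I$. Thus $\kappa(\Gamma)\le\kappa$.

For $v=(1,x)$ with $x\in[-1,1]$, we have $\|Gv\|^2=x^2-6x+18\in[13,25]$. The corresponding density matrix satisfies
\begin{equation}
\label{eq:normalizer}
\tr(S\rho)\le1+\varepsilon\varphi(x)+2\tau,\qquad\varphi(x)=\frac{26+8x^2}{x^2-6x+18}.
\end{equation}
Direct integration gives
\begin{equation}
\label{eq:integral}
\frac12\int_{-1}^1\varphi(x)\,dx=8+\frac{13}3\arctan\frac6{17}-12\log\frac{25}{13}<1.63 .
\end{equation}

\paragraph{The source.}
Let $L$ be odd, $q=3^L$ and $\lambda=2\varepsilon/(1+2\varepsilon)$. The source $P'_L$ first emits $\downarrow$ exactly $L$ times and sets $x=1/q$. At each later step it independently emits $0$ with probability $1-\lambda$. Otherwise it emits the sign of $x$ and replaces $x$ by $F(x)=1-2|x|$. After the first $L$ symbols, the state of the model always lies along $G(1,x)$.

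Let $\chi(t)=4\operatorname{dist}(t,\mathbb Z)-1$. Then $F(\chi(t))=\chi(2t)$. Also $1/q=\chi(j_0/q)$, where $j_0=(q+1)/4$ is an integer prime to $3$. Thus $x=\chi(j/q)\ne0$ at all times, and $j$ doubles modulo $q$ whenever a sign is emitted. In particular $P'_L$ is a finite-state HMM.

Since $2$ generates the units modulo $3^L$ and $0<\lambda<1$, the law of $j$ converges to the uniform law on the units. Let $\mu_L$ be the corresponding law of $x$. The fractions $j/q$ with $3\nmid j$ become equidistributed as $L\to\infty$, so $\mu_L$ converges weakly to the uniform law on $[-1,1]$.

\paragraph{The score of the model.}
Along the source, $\tr\Phi_{Y_{1:T}}(\rho_0)$ equals $\prod_tc_{Y_t}$ up to a factor in $[1,25/13]$. The likelihood $Q(Y_{1:T})$ is this quantity divided by $\prod_{t<T}\tr(S\rho_t)$. By \eqref{eq:normalizer}, Jensen's inequality and \eqref{eq:integral}, for all large $L$,
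\[
\liminf_{T\to\infty}\frac1T\E\log Q(Y_{1:T})
\ge\lambda\log\varepsilon-\log\Bigl(1+\varepsilon\int\varphi\,d\mu_L+2\tau\Bigr)
\ge\lambda\log\varepsilon-\log\Bigl(1+\frac{5\varepsilon}3\Bigr).
\]

\paragraph{The score of a competitor.}
Let $H_{L,\ell}$ be the entropy of $\ell$ consecutive symbols when $x$ has law $\mu_L$. By Lemma~\ref{lem:memory}(i),
\[
\limsup_{T\to\infty}\frac1T\sup_{R\in\HD}\E\log R(Y_{1:T})\le\frac{\log D-H_{L,\ell}}\ell .
\]
Up to endpoints, each sign pattern of $x,F(x),\dots,F^{\ell-1}(x)$ occupies an interval of length $2^{1-\ell}$. Hence, as $L\to\infty$, the block converges in law to independent symbols $0,+,-$ with probabilities $(1,\varepsilon,\varepsilon)/(1+2\varepsilon)$. It follows that $H_{L,\ell}/\ell\to\log(1+2\varepsilon)-\lambda\log\varepsilon$.

Letting $L\to\infty$ and then $\ell\to\infty$ gives, for every $D$,
\[
\sup_L\Adv_D(Q;P'_L)\ge\log\frac{1+2\varepsilon}{1+5\varepsilon/3}=\log\frac{48+3\kappa}{49+2\kappa}\ge\frac{\kappa-1}{48+3\kappa}\ge\frac{\log\kappa}{51}.
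\]
In the last inequality both sides vanish at $\kappa=1$, and comparing derivatives reduces it to $(\kappa-1)(\kappa-256)\le0$. This proves (c).

Finally, \eqref{eq:theta} follows from (c) when $m\le e^{10}$, since $(\log17)/51>10/200$, and from (b) when $m>e^{10}$. \qed

\subsection{Proof of Theorem~\ref{thm:self}}
\label{app:self}

The upper bound was proved for arbitrary sources in Subsection~\ref{app:upper}. For the lower bound, assume $1<\kappa\le s$. A model that runs on its own output must recover from its own errors. We therefore replace the queue by a stack in which every operation undoes itself.

\paragraph{A linear stack.}
Fix $\beta\in(0,1/3)$. Choose $t\ge3$ with $2/(t-1)^2\le\beta/2$, and put $\mu=3t$ and $M=s^k$ with $k\ge2$. Write $v=(a,x)\in\C\oplus\C^M$. For $d\in[M]$, let $A_d$ fix the coordinates $x_j$ with $j\ne d$, and act on $a$ and $\xi=x_d/t$ by
\[
(a,\xi)\longmapsto\bigl(\mu(a-\xi)+\xi/\mu,\ \ \mu(a-\xi)\bigr).
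\]
This exchanges $(1,0)$ and $(\mu,\mu)$. Thus $A_d^2=I$, and $\|A_d\|$ depends only on $t$.

In projective space define the compact sets $\Omega_d=\{[1:x]:\|x-te_d\|\le1\}$. We claim that
\begin{equation}
\label{eq:pingpong}
A_d\,\Omega_j\subseteq\Omega_d\qquad(j\ne d).
\end{equation}
Let $[1:x]\in\Omega_j$ and $(a',x')=A_d(1,x)$. Then $|\xi|\le1/t$, so $|a'|\ge\mu(1-1/t)-1=3t-4\ge t+1$. The vector $x'-ta'e_d$ agrees with $x$ except in coordinate $d$, where it equals $-x_d/\mu$. Its norm is at most $\|x\|\le t+1\le|a'|$, which proves \eqref{eq:pingpong}.

Call a word over $[M]$ \emph{reduced} if adjacent letters differ. The finite reduced words are the vertices of an $M$-regular tree, in which the edge labeled $d$ appends $d$ or deletes a final $d$. An infinite reduced word $\omega$ is a ray in this tree. By \eqref{eq:pingpong}, the nonempty compact sets $A_{\omega_1}\cdots A_{\omega_i}\Omega_{\omega_{i+1}}$, $i\ge0$, decrease with $i$. Choose $v_0$ with $[v_0]$ in their intersection.

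For a vertex $g=g_1\cdots g_i$ put $v_g=A_{g_i}\cdots A_{g_1}v_0$. Then $[v_g]\in\Omega_d$, where $d$ labels the edge from $g$ toward $\omega$. On the ray this holds by the choice of $v_0$. Off the ray it follows from \eqref{eq:pingpong} by induction on the distance to the ray.

\paragraph{The model reveals $\omega$.}
Identify $[M]$ with $[s]^k$, and let $E_d$ be the form $|x_d|^2+|a|^2/M$. These forms sum to the identity. For $v=(1,x)$ with $[v]\in\Omega_d$,
\[
\frac{v^\dagger E_dv}{\|v\|^2}\ge\frac{|x_d|^2}{|x_d|^2+2}\ge1-\frac\beta2 .
\]
Let $Q^\omega$ be the model from Lemma~\ref{lem:spread} with $\delta=\beta/2$. Its frames trace a walk on the tree, and since $A_d^2=I$, its vector at the vertex $g$ is $v_g$. Each step is therefore directed toward $\omega$ with conditional probability at least $1-\beta$.

Let $c(g)$ be the length of the common prefix of $g$ and $\omega$. The quantity $2c(g)-|g|$ is at most $c(g)$. It increases by one on a step toward $\omega$ and decreases by one on any other step. Put $J=\lfloor(1-3\beta)N\rfloor$, and let $\mathcal B_N(\omega)$ be the set of $N$-frame outputs whose final vertex begins with $\omega_1\cdots\omega_J$. Azuma's inequality gives
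\begin{equation}
\label{eq:reveal}
Q^\omega(\mathcal B_N(\omega))\longrightarrow1\qquad\text{for every }\omega.
\end{equation}

\paragraph{No exact model does so.}
Choose $\omega$ at random, each letter uniform among those allowed. The set $\mathcal B_N(\omega)$ depends only on $\omega_1\cdots\omega_J$, and different prefixes give disjoint sets. Each prefix has probability at most $(M-1)^{-J}$. By Lemma~\ref{lem:memory}(ii), for each $D$,
\[
\E_\omega\sup_{R\in\HD}R(\mathcal B_N(\omega))\le(M-1)^{-J}e^{o(N)} .
\]
Apply Markov's inequality with a factor $N^2$, followed by the Borel--Cantelli lemma. There are countably many $D$, so we can fix one $\omega$ such that
\[
\sup_{R\in\HD}R(\mathcal B_N(\omega))\le(M-1)^{-J}e^{o(N)}\qquad\text{for every }D.
\]
For any event $\mathcal B$, data processing gives $\mathrm{KL}(Q\|R)\ge Q(\mathcal B)\log(1/R(\mathcal B))-\log2$. The divergence is also nondecreasing in the sequence length, so incomplete frames do not matter. Together with \eqref{eq:reveal}, this yields
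\[
\Adv_D(Q^\omega;Q^\omega)\ge\frac{(1-3\beta)\log(s^k-1)}\Lambda\qquad\text{for every }D.
\]
The right side tends to $(1-3\beta)\log\kappa$ as $k\to\infty$, and $\beta$ is arbitrary. \qed

\subsection{Proof of Proposition~\ref{prop:benchmark}}
\label{app:benchmark}

After the first symbol, the conditional law $P$ of the next symbol is a permutation of $(\frac13,0,\frac16,\frac16,\frac16,\frac16)$. Its entropy is $\log6-\frac13\log2$, so Gibbs' inequality gives the bound on $\E X$.

For any probability vector $Q$, H\"older's inequality gives
\[
\sum_yP(y)\bigl(6Q(y)\bigr)^{1/4}\le6^{1/4}\Bigl(\sum_yP(y)^{4/3}\Bigr)^{3/4}=\Bigl(\frac{2^{4/3}+4}6\Bigr)^{3/4}<e^{0.06232}.
\]
Conditioning successively on the $2000$ symbols yields $\E\,6^{500X}\le e^{124.64}$. The description accuracy $\mathrm{DA}$ is at most $\max\{X,0\}$, so $\E\,6^{500\,\mathrm{DA}}\le2e^{124.64}$.

For the mean $\overline{\mathrm{DA}}$ over ten independent sequences, it follows that $\E\,6^{5000\,\overline{\mathrm{DA}}}\le2^{10}e^{1246.4}$. By convexity this also holds for an average over runs. Markov's inequality now gives
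\[
\Pr\bigl(\overline{\mathrm{DA}}\ge0.153\bigr)\le2^{10}e^{1246.4}\,6^{-765}<10^{-50}.
\]
This completes the proof. \qed

\end{document}
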